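\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=0.9in]{geometry}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\qq}{\mathbb{Q}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tran}{\mathtt{T}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\Cov}{\operatorname{Cov}}
\allowdisplaybreaks

\title{Converse Theorems for Conditional Gaussian Nonlinear Systems}
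\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle\tableofcontents

\begin{abstract}
A conditional Gaussian nonlinear system (CGNS) is a partially observed diffusion in which the hidden variables enter linearly. Its posterior distributions are Gaussian, so that filtering, smoothing, and sampling have closed forms. In this paper, we prove converses of this fact for smooth autonomous diffusions with nondegenerate observation noise, polynomially growing coefficients, and finite moments. The main result allows arbitrary nonlinear drifts and correlated noise whose amplitude depends only on the observed variables. Suppose that the one-time filter and smoother distributions are nondegenerate Gaussians, for a single initial distribution and on a single time window. Then the system is a CGNS, once the hidden directions that never affect the observations are factored out. When the hidden noise may depend on the hidden state, a nondegenerate Gaussian filter forces the conditionally linear form of Haussmann and Pardoux under either of two further conditions: the two-time posteriors are Gaussian, or the filter mean has a density given the filter covariance and the observed state. Finally, among stationary elliptic systems whose noise depends only on the observed variables, we determine all those whose hidden path is Gaussian given the bi-infinite record. This class is strictly larger than the CGNS class. As an application, we find exactly which sets of observed sites of the stochastic Lorenz 96 model admit a Gaussian filter and smoother.
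\end{abstract}

\section{Introduction}\label{sec:1}

Models of turbulent and geophysical systems are nonlinear, and usually only some of their variables can be measured. Data assimilation (DA) estimates the others through their posterior distribution. The filter conditions on the record up to the present, while the smoother also uses later observations. In general neither is described by finitely many statistics, because the equation for each conditional moment involves higher ones.

Conditional Gaussian nonlinear systems (CGNSs) are an important exception. Their coefficients are arbitrary functions of the observed variables, their drift is affine in the hidden variables, and their noise amplitude does not involve the hidden variables. Liptser and Shiryaev proved that the posterior of such a system is Gaussian \cite[Chapters 11--12]{LS}. This theorem supports a broad program in state estimation and uncertainty quantification \cite{CM}, including learned latent models \cite{CGKN,NCGM}. Andreou and Chen \cite{AC} rederived the filter and smoother by time discretization and obtained forward and backward samplers for correlated noise. They present conditional linearity as the general form of a conditional Gaussian system, and they trace the closure of the moment equations to the Gaussian posterior.

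This leaves a basic question about the reach of the framework: if the posterior is Gaussian, must the model be conditionally linear? There are two difficulties. First, a process can have Gaussian one-time distributions and still obey nonlinear dynamics. An energy-conserving triad with suitable damping and forcing is a familiar example. Second, a single run of a filter may visit only a thin set of Gaussian distributions, so one cannot test the generator against all of them.

This paper gives three answers, under the regularity conditions of Section \ref{sec:2.2}. The main one, Theorem \ref{thm:main}, concerns models with an arbitrary drift whose noise amplitude depends only on the observed state, as in \cite{AC}. If the one-time filter and smoother distributions are nondegenerate Gaussians in one run, then the hidden variables that affect the observations form, together with the observations, a closed CGNS. Theorem \ref{thm:general} allows hidden noise that depends on the hidden state. It assumes a nondegenerate Gaussian filter, together with either Gaussian two-time posteriors or a density condition on the filter mean. Exactly one further mechanism then appears, namely a linear action of the observed increments on the hidden state. Theorem \ref{thm:reanalysis} treats reanalysis with a bi-infinite record, for stationary elliptic systems whose noise depends only on the observed state. Here the naive converse is false, and we give a necessary and sufficient condition on the coefficients.

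The closest earlier results concern sufficiency. The class in Theorem \ref{thm:general} was treated by Haussmann and Pardoux \cite{HP}. The condition in Theorem \ref{thm:reanalysis} is a coupled analog of that of Bene\v{s} \cite{Benes}, and it is expressed through the reciprocal characteristics of Clark \cite{Clark}. In the negative direction, Lie-algebraic methods exclude finite-dimensional filters for particular models or under conditions on the estimation algebra \cite{HMS,CMM}. Brigo \cite{Brigo} constructs nonlinear drifts with prescribed exponential-family marginals, which illustrates the first difficulty above. We are not aware of an earlier converse of the Liptser--Shiryaev theorem from one-time posteriors in a single run.

The paper proceeds as follows. Section \ref{sec:2} introduces the models and recalls the direct theorem. Section \ref{sec:3} states the converse theorems. Section \ref{sec:4} applies them to the Lorenz 96 model and gives two examples that show their limits. Section \ref{sec:5} concludes. The proofs of the theorems are in the Appendix.

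\section{The Partially Observed Modeling Framework}\label{sec:2}

\subsection{Basic Concepts}\label{sec:2.1}

The state is $\vu=(\vx,\vy)$, where $\vx\in\rr^k$ is observed and $\vy\in\rr^l$ is hidden. It solves the It\^o system
\begin{align}
\rmd\vx&=b^{\vx}(\vx,\vy)\,\rmd t+\Sigma(\vx)\,\rmd W_1,\label{eq:x}\\
\rmd\vy&=b^{\vy}(\vx,\vy)\,\rmd t+\kappa(\vx,\vy)\,\rmd W_1+\sigma(\vx,\vy)\,\rmd W_2.\label{eq:y}
\end{align}
Here $W_1$ and $W_2$ are independent real Wiener processes and $\Sigma$ is an invertible $k\times k$ matrix. The matrix $\kappa$ carries the correlation between the two noises. We do not let $\Sigma$ depend on $\vy$. The quadratic variation of $\vx$ reveals $\Sigma\Sigma^\tran$, so a dependence of this matrix on $\vy$ along the observed path would already exclude a nondegenerate Gaussian filter.

Define
\begin{equation*}
h:=\Sigma^{-1}b^{\vx},\qquad \beta:=b^{\vy}-\kappa h,\qquad B:=\sigma\sigma^\tran,\qquad Q:=\kappa\kappa^\tran+B,\qquad \xi_t:=\int_0^t h(\vu_r)\,\rmd r+W_1(t).
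\end{equation*}
In terms of the normalized observation $\xi$, the system becomes
\begin{equation}\label{eq:driven}
\rmd\vx=\Sigma(\vx)\,\rmd\xi,\qquad \rmd\vy=\beta\,\rmd t+\kappa\,\rmd\xi+\sigma\,\rmd W_2 .
\end{equation}

The initial information $\cF^{\vx}_0$ is generated by $\vx_0$ and, possibly, an earlier record. We set $\cF_0:=\cF_0^{\vx}\vee\sigma(\vy_0)$ and assume that it is independent of $(W_1,W_2)$. The observable $\sigma$-algebra $\cF_t^{\vx}$ is generated by $\cF^{\vx}_0$ and the path of $\vx$, or equivalently of $\xi$, on $[0,t]$. The full $\sigma$-algebra $\cF_t$ is generated by $\cF_0$ and the paths of $(\xi,W_2)$ on $[0,t]$. For $s\le t$, put
\begin{equation*}
\mu_{s,t}:=\E[\vy_s|\cF^{\vx}_t],\qquad R_{s,t}:=\Cov(\vy_s|\cF_t^{\vx}).
\end{equation*}
The case $s=t$ is the filter and the case $s<t$ is the smoother. A Gaussian distribution is \emph{nondegenerate} if its covariance is positive-definite. Statements about conditional distributions hold almost surely, and the null set may depend on the times involved.

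\subsection{Preliminaries}\label{sec:2.2}

We use the following regularity conditions.
\begin{enumerate}[label=\textbf{(\arabic*)}]
\item The coefficients of \eqref{eq:x}--\eqref{eq:y} are $C^\infty$ functions of the current state, and $\Sigma(\vx)$ is invertible for every $\vx$.
\item The coefficients and $\Sigma^{-1}$ grow at most polynomially.
\item The solution is global, and $\sup_{t\le T}\E|\vu_t|^p<\infty$ for all finite $T$ and $p\ge1$.
\end{enumerate}
No global Lipschitz condition is imposed, and $B$ may be singular. In particular, damped models with energy-conserving quadratic nonlinearity and additive noise are covered, provided that the initial state has all moments. Two of the theorems also use the noise structure of \cite{AC}:
\begin{enumerate}[label=\textbf{(\arabic*)},start=4]
\item The matrices $\kappa$ and $\sigma$ depend on $\vx$ only.
\end{enumerate}

\subsection{Conditionally Gaussian Nonlinear Systems}\label{sec:2.3}

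\begin{defn}[\textbf{CGNS and Extended CGNS}]
The system \eqref{eq:x}--\eqref{eq:y} is an \emph{extended CGNS} if $h$, $\beta$, and $\kappa$ are affine in $\vy$ and $B$ does not depend on $\vy$. It is a \emph{CGNS} if, in addition, $\kappa$ does not depend on $\vy$.
\end{defn}

Under \textbf{(4)}, both notions say that $b^{\vx}$ and $b^{\vy}$ are affine in $\vy$. In general, the drift $b^{\vy}=\beta+\kappa h$ of an extended CGNS can be quadratic in $\vy$. By It\^o's formula and \eqref{eq:driven}, the extended class is preserved by smooth invertible substitutions $\vy\mapsto T(\vx)\vy+T_0(\vx)$. The following direct theorem is known \cite{LS,HP}. Appendix \ref{app:direct} gives a short proof under the present conditions.

\begin{thm}[\textbf{Conditional Gaussianity}]\label{thm:direct}
Let an extended CGNS satisfy \textbf{(1)}--\textbf{(3)}, and let $\vy_0$ be Gaussian given $\cF_0^{\vx}$. Then $(\vy_s)_{s\le t}$ is a Gaussian process given $\cF_t^{\vx}$. If the initial Gaussian is nondegenerate, then so are all filter and smoother distributions.
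\end{thm}

\section{Which Systems Have Gaussian Posteriors}\label{sec:3}

\subsection{Gaussian Filter and Smoother Distributions}\label{sec:3.1}

A converse must allow for hidden variables that never affect the observations. For example, let $\vx$ be independent of $\vy\in\rr^3$, where
\begin{equation*}
\rmd\vy=\big[(y_2y_3,\ y_1y_3,\ -2y_1y_2)^\tran-\vy\big]\rmd t+\sqrt2\,\rmd W_2,\qquad \vy_0\sim\mathcal N(0,\mathrm{Id}).
\end{equation*}
The quadratic term preserves energy and volume, so every filter and smoother distribution equals $\mathcal N(0,\mathrm{Id})$.

\begin{defn}[\textbf{Inert Subspace}]
Under \textbf{(4)}, a linear subspace $N\subseteq\rr^l$ is \emph{inert} if, for all $(\vx,\vy)$ and all $e\in N$,
\begin{equation*}
b^{\vx}(\vx,\vy+e)=b^{\vx}(\vx,\vy),\qquad b^{\vy}(\vx,\vy+e)-b^{\vy}(\vx,\vy)\in N .
\end{equation*}
\end{defn}

If $N$ is inert, then $(\vx,\vy\bmod N)$ solves a closed system of equations. The main theorem states that nonlinearity in the hidden variables can occur only in the equations for the inert directions.

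\begin{thm}[\textbf{Converse from One-Time Posteriors}]\label{thm:main}
Assume \textbf{(1)}--\textbf{(4)} for one initial distribution. Suppose that there is a nonempty open interval $I\subset(0,\infty)$ such that, for all $s\le t$ in $I$, the distribution of $\vy_s$ given $\cF_t^{\vx}$ is a nondegenerate Gaussian. Then there is an inert subspace $N$ such that $b^{\vx}$ and $b^{\vy}\bmod N$ are affine in $\vy$ for every $\vx\in\rr^k$. In other words, $(\vx,\vy\bmod N)$ is a CGNS.

In particular, a system satisfying these hypotheses and having no nonzero inert subspace is itself a CGNS.
\end{thm}

See Appendix \ref{app:main} for the proof. The window $I$ may be arbitrarily short. Nothing is assumed about ergodicity, the rank of the hidden noise, or the joint posterior at several times.

The proof varies the two times separately. Varying $t$ shows that
\begin{equation}\label{eq:affine}
\E\big[h(\vu_t)\,\big|\,\vy_s,\cF_t^{\vx}\big]=c_{s,t}\vy_s+d_{s,t}
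\end{equation}
with $\cF^{\vx}_t$-measurable coefficients. As a function of $s$, the left-hand side is a martingale in the filtration enlarged by the whole record. Its drift must vanish, and this forces $c_{s,t}$ to annihilate the nonlinear part of $\beta$. A Riccati equation and a support argument then turn this random identity into an algebraic one.

By Marcinkiewicz's theorem \cite{Marc}, a distribution whose cumulants vanish beyond some order is Gaussian. Thus the conclusion of Theorem \ref{thm:main} also holds if the filter and smoother have positive-definite covariances and only finitely many nonzero cumulants. Closing the hierarchy by discarding cumulants at a higher order gives no new exactly solvable model in this setting.

\subsection{Noise that Depends on the Hidden State}\label{sec:3.2}

We now drop condition \textbf{(4)}. Under the hypotheses of the next theorem, no hidden directions need to be factored out.

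\begin{thm}[\textbf{Converse with General Noise}]\label{thm:general}
Assume \textbf{(1)}--\textbf{(3)} for one initial distribution. Let the filter be a nondegenerate Gaussian at each time of a nonempty open interval $I\subset(0,\infty)$. Suppose that one of the following holds:
\begin{enumerate}[label=\textbf{(\alph*)}]
\item For all $s\le t$ in $I$, the pair $(\vy_s,\vy_t)$ is Gaussian given $\cF^{\vx}_t$.
\item For all $t\in I$, the distribution of $\mu_{t,t}$ given $(\vx_t,R_{t,t})$ has a Lebesgue density.
\end{enumerate}
Then the system is an extended CGNS.
\end{thm}

The proof is in Appendix \ref{app:general}. Part \textbf{(a)} and Theorem \ref{thm:direct} identify the extended CGNSs as the exact range of validity of the Liptser--Shiryaev theorem, among models satisfying \textbf{(1)}--\textbf{(3)} with a nondegenerate filter. Part \textbf{(b)} uses the filter alone. Its hypothesis says that the mean retains information about the past in every hidden direction. For instance, it holds for a Kalman--Bucy filter whenever the Gaussian vector $(\vx_t,\mu_{t,t})$ is nondegenerate. Section \ref{sec:4.2} shows that a Gaussian filter, with no further condition, is not enough.

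\subsection{Gaussian Reanalysis}\label{sec:3.3}

Far from the ends of a long record, the smoother is idealized by conditioning on $(\vx_t)_{t\in\rr}$. This distribution can be Gaussian for models that are not conditionally linear. Assume \textbf{(4)} and $B\succ0$, so that the diffusion matrix
\begin{equation*}
D(\vx):=\begin{pmatrix}\Sigma\Sigma^\tran&\Sigma\kappa^\tran\\ \kappa\Sigma^\tran&Q\end{pmatrix}
\end{equation*}
is positive-definite. Let $b:=(b^{\vx},b^{\vy})$ and $\omega:=D^{-1}b$. With $i,j$ ranging over the hidden coordinates and $a$ over all coordinates, define
\begin{equation}\label{eq:char}
\Omega_{ja}:=\partial_j\omega_a-\partial_a\omega_j,\qquad F_j:=\tfrac12\partial_j(\omega^\tran D\omega)+\tfrac12D:\nabla^2\omega_j .
\end{equation}
In this subsection and in Appendix \ref{app:reanalysis}, $\nabla$ acts on all coordinates of $\vu$.

\begin{thm}[\textbf{Characterization of Gaussian Reanalysis}]\label{thm:reanalysis}
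Assume \textbf{(1)}, \textbf{(4)}, and $D\succ0$. Let $(\vu_t)_{t\in\rr}$ be a stationary solution with $\E|\vy_0|^2<\infty$. The following are equivalent:
\begin{enumerate}[label=\textbf{(\alph*)}]
\item The process $(\vy_t)_{t\in\rr}$ is Gaussian given $(\vx_t)_{t\in\rr}$.
\item The $\Omega_{ji}$ do not depend on $\vy$, and all $\Omega_{ja}$ and $F_j$ are affine in $\vy$.
\item There is a smooth function $\Theta(\vx,\vy)$ with the following property. For
\begin{equation*}
(\alpha^{\vx},\alpha^{\vy}):=\omega-\nabla\Theta,\qquad U:=\tfrac12\omega^\tran D\omega+\tfrac12D:\nabla^2\Theta,
\end{equation*}
the function $\alpha^{\vy}$ is affine in $\vy$, and $\alpha^{\vx}$ and $U$ are polynomials of degree at most two in $\vy$.
\end{enumerate}
If $b$ is a polynomial of bounded degree in $\vy$, these conditions hold exactly when the system is a CGNS.
\end{thm}

See Appendix \ref{app:reanalysis} for the proof. Condition \textbf{(b)} can be checked directly from the coefficients. Condition \textbf{(c)} says that the model is a generalized Doob transform, in the sense of \cite{CT}, of the driftless CGNS by an additive functional that is quadratic in the hidden path. The function $\Theta$ contributes only at the ends of the record. The proof shows that the influence of these ends disappears without any additional stability assumption.

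\section{Case Studies}\label{sec:4}

\subsection{The Stochastic Lorenz 96 Model}\label{sec:4.1}

Consider the model \cite{Lorenz} on a ring of $n\ge4$ sites, with additive noise:
\begin{equation*}
\rmd u_i=\big[(u_{i+1}-u_{i-2})u_{i-1}-u_i+f\big]\rmd t+\sigma_i\,\rmd W_i,\qquad \sigma_i>0 .
\end{equation*}
A nonempty proper subset of the sites is observed. The usual energy estimate gives \textbf{(3)} whenever the initial state has all moments.

\begin{cor}[\textbf{Gaussian Observation Networks}]
The filter and smoother are nondegenerate Gaussians on some time window, for some initial distribution with all moments, if and only if any two hidden sites are at cyclic distance at least three. In particular, at least two thirds of the sites must then be observed.
\end{cor}
\begin{proof}
Let $N$ be inert, and extend its vectors by zero at the observed sites. Suppose that $e_i=0$ for all $e\in N$. Then the $i$th drift is unchanged by $\vu\mapsto\vu+e$, and the coefficient of $u_{i+1}$ gives $e_{i-1}=0$. Starting at an observed site and going around the ring, we get $N=\{0\}$. By Theorems \ref{thm:direct} and \ref{thm:main}, the stated property is equivalent to the drift being affine in the hidden variables. This means that no product $u_{i+1}u_{i-1}$ or $u_{i-2}u_{i-1}$ has two hidden factors.
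\end{proof}

\subsection{A Gaussian Filter with Cubic Hidden Dynamics}\label{sec:4.2}

Let $k=l=1$, $p(x):=e^{2\sin x}$, $\theta(x):=\cos x$, and $G(x,y):=\theta'-2x\theta+\theta^2(1-py^2)$. Consider
\begin{equation}\label{eq:cubic}
\rmd x=\big[-x+\theta(1-py^2)\big]\rmd t+\rmd W_1,\qquad \rmd y=-\tfrac12(p+G)y\,\rmd t+\rmd W_2 .
\end{equation}
We show that this system has a stationary solution whose filter is exactly $\mathcal N(0,1/p(x_t))$.

Let $\rho(y|x)$ be the density of $\mathcal N(0,1/p(x))$, and let $m(x)\propto e^{-x^2}$. The auxiliary system
\begin{equation*}
\rmd\hat x=-\hat x\,\rmd t+\rmd W_1,\qquad \rmd\hat y=-\tfrac12(p-G)\hat y\,\rmd t+\rmd W_2
\end{equation*}
does not explode, since its cubic term is dissipative. The identities $\partial_x\rho=\partial_y(\theta y\rho)$ and $\partial_x(m\theta\rho)=Gm\rho$ show that $m\rho$ solves its stationary Fokker--Planck equation. Hence $m\rho$ is invariant. The time reversal of the stationary solution has drift $\nabla\log(m\rho)$ minus the original drift \cite{Follmer}, which is the drift of \eqref{eq:cubic}. Since $\hat x$ is autonomous, its future is independent of the current $\hat y$ given the current $\hat x$. After reversal, the past of $x$ is independent of $y_t$ given $x_t$, which proves the claim. This is an instance of the Rogers--Pitman mechanism \cite{RP}.

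The example satisfies \textbf{(1)}--\textbf{(4)}, has no nonzero inert subspace, and is not a CGNS. Therefore the smoother cannot be omitted from Theorem \ref{thm:main}, and the density condition cannot be omitted from Theorem \ref{thm:general}\textbf{(b)}.

\subsection{A Gaussian Reanalysis outside the CGNS Class}\label{sec:4.3}

Let $\psi>0$ be the normalized ground state of $-\Delta+x^2+(1+x^2)y^2$ on $\rr^2$, with eigenvalue $E_0$. The diffusion
\begin{equation}\label{eq:ground}
\rmd\vu=\nabla\log\psi(\vu)\,\rmd t+\rmd W
\end{equation}
has a stationary solution with density $\psi^2$ and finite second moments \cite{Simon}. Theorem \ref{thm:reanalysis}\textbf{(c)} holds with $\Theta=\log\psi$, $\alpha=0$, and $U=\frac12(x^2+(1+x^2)y^2-E_0)$. Given the observed path, $y$ is therefore Gaussian, and it is centered by symmetry. The proof identifies its covariance as the limit of the bridge covariances for the action $\frac12\int(\dot y^2+(1+x_t^2)y^2)\,\rmd t$. Thus its variance at time $t$ is $1/(p_+(t)+p_-(t))$, where
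\begin{equation*}
\dot p_-=1+x_t^2-p_-^2,\qquad -\dot p_+=1+x_t^2-p_+^2 .
\end{equation*}
Here $p_\pm$ is the limit, as $n\to\infty$, of the solution started from $+\infty$ at time $\pm n$. These formulae do not require knowledge of $\psi$.

System \eqref{eq:ground} is not a CGNS. Otherwise, since $\psi$ is even in $y$, we would have $\log\psi=f(x)-\gamma y^2/2$ with $\gamma$ constant. The coefficient of $y^2$ in $\Delta\psi/\psi$ would then be $\gamma^2$ instead of $1+x^2$. A smooth invertible change of the hidden coordinate does not help. If it keeps $B$ independent of the hidden state, it must be affine in $y$, and affine changes preserve the extended class.

\section{Conclusion}\label{sec:5}

Under the stated regularity conditions, and for noise that depends only on the observed state, conditional linearity is necessary for a nondegenerate Gaussian filter and smoother, apart from inert directions. For general hidden noise, either hypothesis of Theorem \ref{thm:general} leads to the extended CGNS class. Stationary reanalysis admits a larger class, which we have characterized for elliptic noise depending only on the observed state. One combination is not settled here: hidden noise that depends on the hidden state, when only the one-time filter and smoother distributions are known to be Gaussian and the density condition fails. We have also not treated coefficients that depend on time or on the past of the observations.

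\section{Appendix}

\subsection{Preliminary Definitions and Lemmas}\label{app:prelim}

We use two standard tools. The first is the equation of Fujisaki, Kallianpur, and Kunita \cite{FKK}. Write $\pi_t(X):=\E[X_t|\cF_t^{\vx}]$ and $h_t:=h(\vu_t)$. The innovation $\overline W_t:=\xi_t-\int_0^t\pi_r(h)\,\rmd r$ is a Wiener process. Suppose that $\rmd X=a\,\rmd t+\gamma_1\cdot\rmd W_1+\gamma_2\cdot\rmd W_2$ for $t\ge s$, where $X$ and its coefficients have locally bounded moments of all orders. Then $\pi_t(X)$ has a continuous version, and
\begin{equation}\label{eq:FKK}
\rmd\pi_t(X)=\pi_t(a)\,\rmd t+\big[\pi_t(Xh)-\pi_t(X)\pi_t(h)+\pi_t(\gamma_1)\big]\cdot\rmd\overline W_t .
\end{equation}
Applying this to bounded processes that are constant after a fixed time shows that $\pi_t(X)$ is right-continuous in $L^1$ whenever the adapted process $X_t$ is.

The second tool is the reference measure. Under $\qq$, the initial data keep their distribution and $(\xi,W_2)$ is a Wiener process independent of them. The state solves \eqref{eq:driven} up to its explosion time. Set
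\begin{equation}\label{eq:Z}
Z_t:=\exp\Big(\int_0^th_r\cdot\rmd\xi_r-\tfrac12\int_0^t|h_r|^2\rmd r\Big)
\end{equation}
before explosion, and $Z_t:=0$ afterwards. Then $\pp=Z_t\qq$ on $\cF_t$. This follows from Girsanov's theorem up to the exit times of balls, because there is no explosion under $\pp$. Under $\qq$, we understand $\cF_t^{\vx}$ as generated by $\cF_0^{\vx}$ and $\xi$ on $[0,t]$.

\begin{lem}[\textbf{Support of the Observations}]\label{lem:support}
Assume \textbf{(1)} and \textbf{(3)}, and let the filter have full support at each time of an open interval $I$. Then, for $[s,t]\subset I$, the path $(\vx_r)_{s\le r\le t}$ has full support in $C([s,t];\rr^k)$.
\end{lem}
\begin{proof}
Take $s_0<s$ in $I$. It suffices to consider a smooth path $\gamma$ on $[s_0,t]$ that starts in the support of $\vx_{s_0}$, and a tube of radius $\varepsilon<1$ around it. In the control system associated with \eqref{eq:x}--\eqref{eq:y}, the invertibility of $\Sigma$ lets us choose a feedback control for which $\dot\vx=\dot\gamma$. There is a $\tau>0$ such that this controlled solution exists for a time $\tau$, or until $t$, whenever it starts at a time $r\in[s_0,t]$ with $|\vx-\gamma_r|<\varepsilon$ and $|\vy|<1$.

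By the support theorem \cite{SV}, applied after cutting off the coefficients outside a large ball, every neighborhood of such a controlled path has positive probability. Hence, from each such starting point, $\vx$ stays in the tube for this length of time with positive probability. Moreover, $\pp(|\vy_r|<1\,|\,\cF_r^{\vx})>0$ almost surely. The Markov property and induction over steps of length $\tau$ finish the proof.
\end{proof}

Let $v$ be a random vector that is Gaussian given $\cF^{\vx}_t$. For an integrable $X$ and a purely imaginary vector $\lambda$, define
\begin{equation*}
\widetilde X(\lambda):=\frac{\E[Xe^{\lambda\cdot v}|\cF^{\vx}_t]}{\E[e^{\lambda\cdot v}|\cF^{\vx}_t]}.
\end{equation*}
Dot products and transposes involve no complex conjugation. If $v$ is nondegenerate, the map $f\mapsto\widetilde{f(v)}$ is injective, and it maps the polynomials of degree at most $n$ onto themselves. Consequently,
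\begin{equation}\label{eq:hermite}
\widetilde X\text{ is a polynomial of degree}\le n\iff \E[X|v,\cF_t^{\vx}]\text{ is a polynomial of degree}\le n\text{ in }v .
\end{equation}

\begin{lem}[\textbf{Evolution of a Gaussian Posterior}]\label{lem:tangent}
Assume \textbf{(1)}--\textbf{(3)}. Let $\rmd v=a\,\rmd t+\gamma_1\rmd W_1+\gamma_2\rmd W_2$ on $[s,t_1)$, where $v$ and its coefficients are continuous and have locally bounded moments of all orders. Put $H:=\gamma_1\gamma_1^\tran+\gamma_2\gamma_2^\tran$. Suppose that $v_t$ is Gaussian given $\cF^{\vx}_t$ for each $t$, possibly degenerate, with mean $m_t$ and covariance $V_t$. Define
\begin{equation*}
q_t(\lambda):=\widetilde h(\lambda)-\widetilde h(0)+\widetilde\gamma_1(\lambda)^\tran\lambda,\qquad
\varrho_t(\lambda):=\lambda\cdot\widetilde a(\lambda)+\tfrac12\lambda^\tran\widetilde H(\lambda)\lambda-\tfrac12q_t(\lambda)\cdot q_t(\lambda).
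\end{equation*}
Then, for every $t\in[s,t_1)$, these are almost surely polynomials in $\lambda$ of degree at most two with real coefficients, and
\begin{equation}\label{eq:logchar}
\rmd\big(\lambda\cdot m_t+\tfrac12\lambda^\tran V_t\lambda\big)=\varrho_t(\lambda)\,\rmd t+q_t(\lambda)\cdot\rmd\overline W_t .
\end{equation}
\end{lem}
\begin{proof}
Apply \eqref{eq:FKK} to $e^{\lambda\cdot v_t}$. Its conditional expectation is $\exp(\lambda\cdot m_t+\frac12\lambda^\tran V_t\lambda)$, so It\^o's formula gives \eqref{eq:logchar}. By \eqref{eq:FKK} again, $m$ and $V$ are real It\^o processes driven by $\overline W$. Uniqueness of It\^o coefficients gives the polynomial property for almost every $t$, first on a countable dense set of $\lambda$ and then for all $\lambda$ by continuity. For fixed $\lambda$, both $q_t(\lambda)$ and $\varrho_t(\lambda)$ are right-continuous in probability. The property therefore extends to every $t$.
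\end{proof}

\subsection{Proof of Theorem \ref{thm:direct}}\label{app:direct}

\begin{proof}
Replacing $\sigma$ by $\sigma(\vx,0)$ does not change the law. Let $A(\vx)$ be the linear part of $\beta$, and $K_i(\vx)$ that of the $i$th column of $\kappa$. Under $\qq$, variation of constants gives
\begin{equation*}
\vy_s=\vy^*_s+\Psi_s\Big(\vy_0+\int_0^s\Psi_r^{-1}\sigma\,\rmd W_2\Big),\qquad \rmd\Psi=A\Psi\,\rmd r+\sum_iK_i\Psi\,\rmd\xi_i,\quad\Psi_0=\mathrm{Id}.
\end{equation*}
Here $\Psi$ is invertible, and $\vy^*$ is the solution with $\vy_0=0$ and $\sigma=0$. The processes $\vx$, $\Psi$, $\vy^*$ and the explosion time depend only on $(\vx_0,\xi)$. Hence $\vy$ is a Gaussian process under $\qq$, given $\cF_t^{\vx}$, on the event of no explosion.

The first term of $\log Z_t$ is a limit in probability of affine functions of this process. The second is minus a nonnegative continuous quadratic functional. Reweighting by $Z_t$ thus gives an equivalent Gaussian measure, which is the conditional law under $\pp$. If $\vy_0$ is nondegenerate, then so is $\vy_s$ under $\qq$, and equivalence preserves nondegeneracy.
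\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
\textbf{Step 1: The predicted drift is affine in an earlier hidden state.}
Fix $s\in I$, and apply Lemma \ref{lem:tangent} to the constant process $v_t=\vy_s$. Then $\varrho_t=-\frac12q_t\cdot q_t$ has degree at most two. Since $q_t$ has real coefficients, it has degree at most one. By \eqref{eq:hermite}, the identity \eqref{eq:affine} holds for all $s\le t$ in $I$, with
\begin{equation}\label{eq:c}
c_{s,t}=\Cov(h_t,\vy_s|\cF_t^{\vx})\,R_{s,t}^{-1}.
\end{equation}
For $t=s$, this says that $h(\vx_s,\cdot)$ is affine almost surely. By Lemma \ref{lem:support} and continuity,
\begin{equation*}
h(\vx,\vy)=h(\vx,0)+C(\vx)\vy\quad\text{for all }(\vx,\vy),\qquad\text{and}\qquad c_{t,t}=C(\vx_t).
\end{equation*}
Also $q_t(\lambda)=c_{s,t}R_{s,t}\lambda$, so \eqref{eq:logchar} gives $\partial_tR_{s,t}=-R_{s,t}c_{s,t}^\tran c_{s,t}R_{s,t}$. Therefore
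\begin{equation}\label{eq:J}
J_{s,t}:=R_{s,t}^{-1}-R_{s,s}^{-1}=\int_s^tc_{s,\tau}^\tran c_{s,\tau}\,\rmd\tau .
\end{equation}

\textbf{Step 2: The hidden dynamics given the record.}
Fix $[s,t]\subset I$. For $r\in[s,t]$, let $\chi_r$ be the logarithm of the ratio of the densities of $\mathcal N(\mu_{r,t},R_{r,t})$ and $\mathcal N(\mu_{r,r},R_{r,r})$. It is a quadratic polynomial with Hessian $-J_{r,t}$. Its coefficients are $\cF_t^{\vx}$-measurable and right-continuous in probability in $r$. Put $\cG_r:=\cF_r\vee\cF_t^{\vx}$ and $\bar\vy_r:=\vy_r-\int_0^r\kappa\,\rmd\xi$. By \textbf{(4)}, the difference $\vy_r-\bar\vy_r$ is $\cF_t^{\vx}$-measurable. We claim that, on $[s,t]$,
\begin{equation}\label{eq:enlarged}
\rmd\bar\vy_r=\big[\beta(\vu_r)+B(\vx_r)\nabla\chi_r(\vy_r)\big]\rmd r+\sigma(\vx_r)\,\rmd\widehat W_r,
\end{equation}
where $\widehat W$ is a $(\cG_r)$-Wiener process under $\pp$. This form of the conditioned dynamics is classical under stronger assumptions \cite{Pardoux,MN}. We prove it here because the coefficients are unbounded.

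Under $\qq$, the process $L_r:=\E_{\qq}[Z_t|\cG_r]$ is a martingale in the filtration generated by $\cG_0$ and the Wiener process $W_2$. By martingale representation and Girsanov's theorem, there is a predictable $\vartheta$ such that, under $\pp$, $\widehat W:=W_2-\int\vartheta\,\rmd r$ is a $(\cG_r)$-Wiener process and
\begin{equation*}
\rmd\log L=\vartheta\cdot\rmd\widehat W+\tfrac12|\vartheta|^2\rmd r .
\end{equation*}
The usual entropy bound \cite{Follmer} gives
\begin{equation}\label{eq:entropy}
\E\int_0^t|\vartheta_r|^2\rmd r\le2\,\E\log Z_t=\E\int_0^t|h_r|^2\rmd r<\infty .
\end{equation}
It remains to show that $\vartheta_r=\sigma^\tran\nabla\chi_r(\vy_r)$ for almost every $r$.

The Markov property under $\qq$ gives $L_r=Z_r\ell_r(\vy_r)$, where the function $\ell_r$ depends on $\vx_r$ and the increments of $\xi$ on $[r,t]$. By Bayes' formula, the smoother density is proportional to $\ell_r$ times the filter density. Thus, $\pp$-almost surely,
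\begin{equation}\label{eq:logL}
\log L_r=\log Z_r+\chi_r(\vy_r)+(\text{an }\cF_t^{\vx}\text{-measurable term}).
\end{equation}
Let $r\in(s,t)$ be a Lebesgue point of $r\mapsto\vartheta_r\in L^2(\pp)$, and let $\Delta$ denote an increment over $[r,r+\delta]$. Up to errors that are $o(\sqrt\delta)$ in probability,
\begin{gather*}
\Delta\log L=\vartheta_r\cdot\Delta\widehat W,\qquad\Delta\log Z=h_r\cdot\Delta\xi,\\
\chi_{r+\delta}(\vy_{r+\delta})=\chi_{r+\delta}(\vy_r)+\nabla\chi_r(\vy_r)\cdot\big(\kappa(\vx_r)\Delta\xi+\sigma(\vx_r)\Delta\widehat W\big).
\end{gather*}
Both $\Delta\xi$ and $\chi_{r+\delta}(\vy_r)$ are $\cG_r$-measurable. With $z:=\vartheta_r-\sigma^\tran\nabla\chi_r(\vy_r)$, equation \eqref{eq:logL} shows that $z\cdot\Delta\widehat W/\sqrt\delta$ differs from a $\cG_r$-measurable variable by a term tending to zero in probability. Hence
\begin{equation*}
e^{-|z|^2/2}=\Big|\E\big[e^{\mathrm{i}z\cdot\Delta\widehat W/\sqrt\delta}\,\big|\,\cG_r\big]\Big|\longrightarrow1\quad\text{in probability}.
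\end{equation*}
So $z=0$, and \eqref{eq:enlarged} follows.

\textbf{Step 3: Regularity in the earlier time.}
Condition on $\cF_t^{\vx}$. Then $\sigma(\vx_r)$ is bounded on $[s,t]$, and the drift in \eqref{eq:enlarged} is square-integrable by \eqref{eq:entropy}. Let $M_r:=\E[h_t|\cG_r]$. It\^o's product rule and the Kunita--Watanabe inequality show that
\begin{equation*}
R_{r,t}=\Cov(\bar\vy_r|\cF_t^{\vx})\qquad\text{and}\qquad\Cov(h_t,\vy_r|\cF_t^{\vx})=\Cov(M_r,\bar\vy_r|\cF_t^{\vx})
\end{equation*}
are absolutely continuous in $r$.

We next exclude exceptional times at which $R_{r,t}$ is singular. Under $\qq$, the increments of $(\xi,W_2)$ after $s$ are independent of $\cF_s$. By Bayes' formula, the $\pp$-distribution of $\vy_s$, given $\cF_t^{\vx}$ and the increments of $W_2$ on $[s,t]$, is absolutely continuous with respect to the filter at time $s$. It therefore has a density. Given the same data, $\vy_r-\int_s^r\kappa\,\rmd\xi-\int_s^r\sigma\,\rmd W_2$ solves an ordinary differential equation whose right-hand side is smooth in the state. Hence, for all $r\in[s,t]$ at once, $\vy_r$ is the image of $\vy_s$ under a local diffeomorphism and has a density. Averaging over $W_2$ preserves this property.

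Almost surely, then, $R_{r,t}\succ0$ for all $r\in[s,t]$. It follows that $R_{r,t}^{-1}$ is bounded on this interval and that $r\mapsto c_{r,t}$, defined by \eqref{eq:c}, is absolutely continuous.

\textbf{Step 4: The martingale constraint.}
Decompose the hidden drift as
\begin{equation*}
\beta(\vx,\vy)=\beta(\vx,0)+A(\vx)\vy+n(\vx,\vy),\qquad A(\vx):=\nabla_{\vy}\beta(\vx,0).
\end{equation*}
By the Markov property, $M_r=\E[h_t|\vy_r,\cF_t^{\vx}]$. Step 1 gives
\begin{equation*}
M_r-\E[h_t|\cF_t^{\vx}]=c_{r,t}\big(\bar\vy_r-\E[\bar\vy_r|\cF^{\vx}_t]\big).
\end{equation*}
The left-hand side is a $(\cG_r)$-martingale, so the drift of the right-hand side vanishes. By \eqref{eq:enlarged}, for almost every $r$, the function
\begin{equation*}
\vy\longmapsto(\partial_rc_{r,t})\vy+c_{r,t}\big[\beta(\vx_r,\vy)-B(\vx_r)J_{r,t}\vy\big]
\end{equation*}
takes an $\cF_t^{\vx}$-measurable value at $\vy=\vy_r$. This function is continuous and $\cF_t^{\vx}$-measurable, and $\vy_r$ has a positive conditional density. It is therefore constant. Separating its derivative at $\vy=0$ from the remainder gives
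\begin{equation}\label{eq:constraint}
\partial_rc_{r,t}=-c_{r,t}\big[A(\vx_r)-B(\vx_r)J_{r,t}\big],\qquad c_{r,t}\,n(\vx_r,\vy)=0\quad\text{for all }\vy .
\end{equation}
By continuity, the second identity holds for every $r\in[s,t]$.

\textbf{Step 5: Removing the hidden noise.}
Steps 2--4 apply with any $\tau\in(s,t]$ in place of $t$. Choose jointly measurable versions of the conditional moments. By \eqref{eq:J} and the second identity in \eqref{eq:constraint}, almost surely,
\begin{equation}\label{eq:Jn}
J_{s,t}\,n(\vx_s,\vy)=0\quad\text{for all }\vy .
\end{equation}
Since $0\preceq J_{r,\tau}\preceq R_{r,t}^{-1}$, the matrices $J_{r,\tau}$ are essentially bounded on $s\le r\le\tau\le t$. By the first identity in \eqref{eq:constraint}, so are the $c_{r,\tau}$. With $\Gamma:=C^\tran C$, that identity also gives
\begin{equation*}
c_{s',\tau}^\tran c_{s',\tau}=\Gamma(\vx_\tau)+\int_{s'}^\tau\Big[(A-BJ_{r,\tau})^\tran\partial_\tau J_{r,\tau}+(\partial_\tau J_{r,\tau})(A-BJ_{r,\tau})\Big]\rmd r
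\end{equation*}
for $s'\in[s,t]$ and almost every $\tau\in[s',t]$, with $A$ and $B$ evaluated at $\vx_r$. Integrate over $\tau$ and use Fubini's theorem. It follows that $J_{r,t}$ has an absolutely continuous version in $r$ satisfying
\begin{equation}\label{eq:riccati}
-\partial_rJ=\Gamma+A^\tran J+JA-JBJ .
\end{equation}

Let $\Phi(r,s)$ be the fundamental matrix of $\dot e=A(\vx_r)e$. Fix $\vy$, and set $e_r:=\Phi(r,s)n(\vx_s,\vy)$ and $f(r):=e_r^\tran J_{r,t}e_r\ge0$. By \eqref{eq:riccati},
\begin{equation*}
f'=-|Ce_r|^2+e_r^\tran JBJe_r\le-|Ce_r|^2+\|B\|\,\|J\|\,f .
\end{equation*}
Since $f(s)=0$ by \eqref{eq:Jn}, Gr\"onwall's inequality gives $f\equiv0$ and hence $Ce_r\equiv0$. Thus, almost surely,
\begin{equation}\label{eq:free}
C(\vx_r)\,\Phi(r,s)\,n(\vx_s,\vy)=0\qquad\text{for all }r\in[s,t],\ \vy\in\rr^l .
\end{equation}

\textbf{Step 6: The inert subspace.}
The left-hand side of \eqref{eq:free} is a continuous function of the observed path. By Lemma \ref{lem:support}, it vanishes for every continuous path. A step function can be approximated, boundedly and in $L^1$, by continuous paths with any prescribed values at $s$ and $r$. Therefore
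\begin{equation*}
C(\vx')\,e^{\tau_mA(\vx^m)}\cdots e^{\tau_1A(\vx^1)}\,n(\vx,\vy)=0
\end{equation*}
for all points $\vx,\vx',\vx^1,\ldots,\vx^m$ and all sufficiently small positive $\tau_1,\ldots,\tau_m$. Taking Taylor coefficients in the $\tau_j$ at zero shows that $n$ takes its values in
\begin{equation*}
N:=\bigcap_{m\ge0}\ \bigcap_{\vx',\vx^1,\ldots,\vx^m}\ker\big(C(\vx')A(\vx^m)\cdots A(\vx^1)\big).
\end{equation*}
This subspace satisfies $C(\vx)N=\{0\}$ and $A(\vx)N\subseteq N$ for every $\vx$. Since $b^{\vx}=\Sigma h$ and $b^{\vy}=\beta+\kappa h$, it is inert, and both $b^{\vx}$ and $b^{\vy}\bmod N$ are affine in $\vy$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:general}}\label{app:general}

By Lemma \ref{lem:support}, a closed condition on the coefficients that holds almost surely at $\vx=\vx_t$ holds at every $\vx$. We use this in both parts.

\begin{proof}[Proof under hypothesis \textbf{(a)}]
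Apply Lemma \ref{lem:tangent} to $v_t=(\vy_s,\vy_t)$, and evaluate at $t=s$. Write $\lambda=(\theta-\nu,\nu)$, so that $\lambda\cdot v_s=\theta\cdot\vy_s$. With tildes now referring to $\vy_s$, both
\begin{equation*}
q=\widetilde h(\theta)-\widetilde h(0)+\widetilde\kappa(\theta)^\tran\nu\qquad\text{and}\qquad\varrho=\nu\cdot\widetilde{b^{\vy}}(\theta)+\tfrac12\nu^\tran\widetilde Q(\theta)\nu-\tfrac12q\cdot q
\end{equation*}
are real polynomials of total degree at most two in $(\theta,\nu)$. The part of $q$ that is linear in $\nu$ shows that $\widetilde\kappa$ is affine. Setting $\nu=0$ in $\varrho$ shows that $\widetilde h$ is affine. By \eqref{eq:hermite}, $\kappa$ and $h$ are affine in $\vy$.

For affine functions $f$ and $g$ of a Gaussian vector, $\widetilde{fg}-\widetilde f\,\widetilde g$ is a constant, namely their covariance. The part of $\varrho$ that is quadratic in $\nu$ shows that $\widetilde Q-\widetilde\kappa\widetilde\kappa^\tran$ is constant, and hence so is $\widetilde B$. The part that is linear in $\nu$ shows that $\widetilde{b^{\vy}}-\widetilde\kappa\widetilde h$ is affine, and hence so is $\widetilde\beta$. A further use of \eqref{eq:hermite} completes the proof.
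\end{proof}

\begin{proof}[Proof under hypothesis \textbf{(b)}]
All degrees and spatial derivatives below refer to $\vy$. For a polynomial $f$, we write $f_{[2]}$ for its homogeneous part of degree two. Let $\rho_t$ be the filter density, and put $P:=R_{t,t}^{-1}$, $\eta:=P\mu_{t,t}$, and $p:=\nabla\log\rho_t=\eta-P\vy$. The hypothesis says that $\eta$ has a density given $(\vx_t,P)$. Hence a polynomial in $\eta$ whose coefficients are functions of $(\vx_t,P)$ can vanish almost surely only if its coefficients do.

\textbf{Step 1: The coefficients are polynomials.}
The filter mean and covariance are continuous It\^o processes. Starting at any fixed time in $I$, we work until the covariance first becomes singular. Apply \eqref{eq:FKK} to compactly supported functions of $\vy_t$, integrate by parts, and take the logarithm. Up to terms independent of $\vy$, this gives
\begin{equation}\label{eq:logrho}
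\rmd\log\rho_t=q\cdot\rmd\xi+\varrho\,\rmd t,\qquad q=g-\kappa^\tran p,\qquad\varrho=\tfrac12p^\tran Bp+w\cdot p-\tfrac12|g|^2+\varrho_0 .
\end{equation}
Here, with $\kappa_i$ the columns of $\kappa$,
\begin{equation*}
g_i:=h_i-\dv\kappa_i,\qquad w:=\dv Q-b^{\vy}+\kappa g,\qquad\varrho_0:=-\tfrac12Q:P+\tfrac12\dv\dv Q-\dv b^{\vy}.
\end{equation*}
Since $\log\rho_t$ is quadratic, the third derivatives of $q$ and $\varrho$ vanish. By continuity in time, this holds almost surely at each fixed time. Comparing powers of $\eta$, we find that $\kappa$, $g+\kappa^\tran P\vy$, $B$, $w':=w-BP\vy$, and
\begin{equation}\label{eq:eta0}
\varrho|_{\eta=0}=-\tfrac12(P\vy)^\tran B(P\vy)-w'\cdot P\vy-\tfrac12|g|^2+\varrho_0
\end{equation}
are polynomials of degree at most two. Note that $\varrho=\frac12\eta^\tran B\eta+w'\cdot\eta+\varrho|_{\eta=0}$. It follows that $g$, $w$, $Q$, $b^{\vy}$, and $\varrho_0$ are polynomials of degrees at most $3$, $3$, $4$, $5$, and $4$, respectively.

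\textbf{Step 2: Quadratic fields that preserve the precision.}
Let $v(\vx,\vy)$ be a smooth vector field that is homogeneous and quadratic in $\vy$. Suppose that, for each $t\in I$, almost surely,
\begin{equation}\label{eq:conserve}
v(\vx_t,\vy)\cdot P_t\vy=0\quad\text{for all }\vy .
\end{equation}
We take the It\^o differential of this identity, using $\rmd\vx=\Sigma\,\rmd\xi$ and, from \eqref{eq:logrho},
\begin{equation*}
-\rmd P\,\vy=\sum_i\nabla q_{i,[2]}\,\rmd\xi_i+\nabla\varrho_{[2]}\,\rmd t .
\end{equation*}
The coefficients of $\rmd\xi_i$ and of $\rmd t$ must vanish. In the coefficient of $\rmd\xi_i$, only the term $v\cdot\nabla q_{i,[2]}$ involves $\eta$. Therefore
\begin{equation}\label{eq:vk}
(v\cdot\nabla)\kappa_{i,[2]}=0 .
\end{equation}
If $\kappa_{[2]}=0$, then $q_{[2]}$ does not involve $\eta$. In the coefficient of $\rmd t$, only $v\cdot\nabla\varrho_{[2]}$ then involves $\eta$, and we also obtain
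\begin{equation}\label{eq:vB}
(v\cdot\nabla)B_{[2]}=0,\qquad(v\cdot\nabla)w'_{[2]}=0 .
\end{equation}
Finally, a field that satisfies both \eqref{eq:conserve} and $(v\cdot\nabla)v=0$ is zero. Indeed, differentiating \eqref{eq:conserve} along $v$ gives $v^\tran Pv=0$.

\textbf{Step 3: Reduction of the degrees.}
The degree-six part of \eqref{eq:eta0} shows that $g$ has no cubic part. Since $g+\kappa^\tran P\vy$ is quadratic, each $v=\kappa_{i,[2]}$ satisfies \eqref{eq:conserve}. By \eqref{eq:vk} and the last observation of Step 2, it vanishes. So $\kappa$ is affine.

Now $g$, $Q$, and $\varrho_0$ have degree at most two. The degree-four part of \eqref{eq:eta0} gives
\begin{equation*}
(P\vy)^\tran B_{[2]}(P\vy)+|g_{[2]}|^2=0 .
\end{equation*}
Since $B\succeq0$, we have $B_{[2]}\succeq0$. Thus $g_{[2]}=0$, so that $h$ is affine, and $B_{[2]}P\vy=0$. Each column of $B_{[2]}$ satisfies \eqref{eq:conserve}, and by \eqref{eq:vB} it vanishes. An affine matrix function that is everywhere nonnegative-definite is constant, so $B$ does not depend on $\vy$.

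It follows that $w'_{[2]}=w_{[2]}$. The degree-three part of \eqref{eq:eta0} shows that $v=w_{[2]}$ satisfies \eqref{eq:conserve}, and by \eqref{eq:vB} it vanishes. Therefore $\beta=\dv Q-\sum_i\kappa_i\dv\kappa_i-w$ is affine.
\end{proof}

\subsection{Proof of Theorem \ref{thm:reanalysis}}\label{app:reanalysis}

\begin{proof}
On an interval $[s,t]$, compare the system with the driftless one, $\rmd\vu=D(\vx)^{1/2}\rmd W$. For the driftless system, explosion depends only on $\vx$, and $\vy$ is Gaussian given $\vx$ and $\vy_s$. On the event of no explosion, the Girsanov density is $e^{\cS}$, where
\begin{equation*}
\cS(\vx,\vy)=\int_s^t\omega\cdot\rmd\vu-\tfrac12\int_s^t\omega^\tran D\omega\,\rmd r .
\end{equation*}
By a \emph{bridge} we mean the distribution of $\vy$ on $[s,t]$, given the whole path of $\vx$ and the values of $\vy$ outside $(s,t)$. By the Markov property, it depends only on $\vx|_{[s,t]}$, $\vy_s$, and $\vy_t$. It is equivalent to the Gaussian bridge of the driftless system, with density proportional to $e^{\cS}$. By ellipticity, $\vu_r$ has a positive density.

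\textbf{(a) implies (b).}
Under \textbf{(a)}, almost every bridge is Gaussian. By the Feldman--H\'ajek theorem \cite{Bogachev}, the log-density between equivalent Gaussian measures is a measurable polynomial of degree at most two. Functions in $C_c^\infty((s,t);\rr^l)$ are Cameron--Martin directions of the driftless bridge. Hence all third differences of $\cS$ in these directions vanish almost surely. So do its third directional derivatives, which exist in probability because the coefficients are smooth.

Let $e$ and $f$ be two such directions, and put $\vu^\varepsilon:=(\vx,\vy+\varepsilon f)$. Integration by parts and It\^o's formula show that the derivative of $\cS$ at $\vu^\varepsilon$ in the direction $e$ is
\begin{equation*}
\int_s^te_j\big(\Omega_{ja}(\vu^\varepsilon)\,\rmd u_a^\varepsilon-F_j(\vu^\varepsilon)\,\rmd r\big),
\end{equation*}
with summation over repeated indices. Differentiate twice at $\varepsilon=0$, and write $\partial_f:=f(r)\cdot\nabla_{\vy}$. Since $e$ is arbitrary, we obtain
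\begin{equation*}
\partial_f^2\Omega_{ja}\,\rmd u_a+\big(2\dot f_i\,\partial_f\Omega_{ji}-\partial_f^2F_j\big)\,\rmd r=0\qquad\text{on }(s,t).
\end{equation*}
The quadratic variation of this expression vanishes. Since $D\succ0$, we get $\partial_f^2\Omega_{ja}=0$ along the path, and then the coefficient of $\rmd r$ vanishes too. At a fixed time, $f$ and $\dot f$ can be chosen independently, and $\vu_r$ has full support. This proves \textbf{(b)}.

\textbf{(b) implies (c).}
Set $\alpha_i:=\frac12\sum_jy_j\Omega_{ji}(\vx)$ for the hidden indices. Then $(\omega_i-\alpha_i)_i$ is curl-free in $\vy$. It therefore equals $\nabla_{\vy}\Theta$ for a smooth $\Theta$, obtained by integrating from $\vy=0$. For an observed index $a$, set $\alpha_a:=\omega_a-\partial_a\Theta$. Both
\begin{equation*}
\partial_j\alpha_a=\Omega_{ja}+\partial_a\alpha_j\qquad\text{and}\qquad\partial_jU=F_j-\tfrac12D:\nabla^2\alpha_j
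\end{equation*}
are affine in $\vy$, which gives \textbf{(c)}.

\textbf{(c) implies (a).}
It\^o's formula gives
\begin{equation*}
\cS=\Theta(\vu_t)-\Theta(\vu_s)+\cS_0,\qquad\cS_0:=\int_s^t\alpha\cdot\rmd\vu-\int_s^tU\,\rmd r .
\end{equation*}
The terms with $\Theta$ cancel when a bridge is normalized. Given $\vx$, the functional $\cS_0$ is a limit in probability of Riemann sums of degree at most two in the hidden path. Under the driftless law, this path is an affine function of its endpoints plus an independent centered Gaussian bridge. Thus $\cS_0$ is a measurable polynomial of degree at most two in that bridge. Its quadratic part does not involve the endpoints, and its linear part is affine in them. Diagonalize the quadratic part and complete the square, using the integrability of $e^{\cS}$. The bridges of the original system are then Gaussian, with a covariance that depends only on $\vx$ and a mean that is affine in the endpoints.

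It remains to remove the conditioning on the endpoints. This is a conditional ergodicity statement of the kind studied in \cite{TvH}, and here it has a direct proof. Let $\cF^{\vx}$ be generated by the whole observed path, and put
\begin{equation*}
\cT_n:=\cF^{\vx}\vee\sigma(\vy_r:|r|\ge n),\qquad Y_n:=(\vy_{-n},\vy_n).
\end{equation*}
Let $Y$ be a vector of finitely many values of $\vy$. For large integers $n$, its distribution given $\cT_n$ is $\mathcal N(m_n,C_n)$, where $m_n=a_n+T_nY_n$ and $a_n,T_n,C_n$ are $\cF^{\vx}$-measurable. The reverse martingale $m_n$ converges in $L^2$, so
\begin{equation}\label{eq:tail}
\E\operatorname{tr}\big(T_n\Cov(Y_n|\cT_{n+1})T_n^\tran\big)=\E|m_n-m_{n+1}|^2\longrightarrow0 .
\end{equation}
Let $V_n$ be the covariance at time $n$ of the bridge on $[n-1,n+1]$. It is $\cF^{\vx}$-measurable and stationary in $n$. It is positive-definite by equivalence with the driftless bridge. Conditioning further on $\vy$ over $[-n+1,n-1]$ makes $\vy_{-n}$ and $\vy_n$ independent, and hence
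\begin{equation*}
\Cov(Y_n|\cT_{n+1})\succeq\operatorname{diag}(V_{-n},V_n).
\end{equation*}
The sequences $V_{\pm n}^{-1}$ and $Y_n$ are tight by stationarity. So \eqref{eq:tail} gives $T_n\to0$, and then $T_nY_n\to0$, in probability. The limit of $m_n$ is therefore $\cF^{\vx}$-measurable. The covariances $C_n$ converge by the reverse martingale theorem, and their limit is also $\cF^{\vx}$-measurable. Passing to the limit in conditional characteristic functions, the distribution of $Y$ given $\bigcap_n\cT_n$ is Gaussian and $\cF^{\vx}$-measurable. It is thus the distribution of $Y$ given $\cF^{\vx}$, which proves \textbf{(a)}.

\textbf{Polynomial drifts.}
A CGNS satisfies \textbf{(c)} with $\Theta=0$. Conversely, suppose that $\omega$ has maximal degree $d\ge2$ in $\vy$, and choose an $\vx$ where this degree is attained. Since $D\succ0$, the polynomial $\omega^\tran D\omega$ has degree $2d$ there. For some $j$, the first term of $F_j$ in \eqref{eq:char} has degree $2d-1$, while the second has degree at most $d$. So $F_j$ is not affine, and \textbf{(b)} fails.
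\end{proof}

\end{document}
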